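# Optimal nonparametric correction of a parametric start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort and Glad estimate a density by multiplying a fitted parametric density with a kernel estimate of a correction factor. Their main result gives an approximate mean integrated squared error of at best $0.436\,R^{1/5}n^{-4/5}$, where $R$ is the roughness of that factor. This paper finds the exact asymptotic minimax risk over neighbourhoods $R\le L$, namely $0.399\,L^{1/5}n^{-4/5}$, and constructs an estimator that attains it without knowledge of $L$. The neighbourhoods may shrink almost to parametric size, with no logarithmic loss. The start is estimated from the data and may have kinks and jumps. For every bounded density and every sample size, the risk of the same estimator exceeds that of the parametric fit by at most a term of order $o(1/n)$, so an efficient start stays efficient. The range of neighbourhoods compatible with this guarantee is also determined. Corresponding results hold for roughness of any integer order.

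**Key words:** *blockwise Stein shrinkage, correction factor, parametric efficiency, Pinsker constant, semiparametric density estimation, shrinking neighbourhoods*

## 1. Introduction and summary

Suppose $X_1,\ldots,X_n$ is a random sample from a density $f$, and that $g_\theta$ is a parametric family thought to resemble it. Hjort & Glad (1995) proposed the estimator
$$\hat f_{\rm HG}(x)=\frac1n\sum_{i=1}^nK_h(X_i-x)\frac{g_{\hat\theta}(x)}{g_{\hat\theta}(X_i)},\tag{1.1}$$
where $K$ is a symmetric density with variance $\sigma_K^2$ and $K_h=h^{-1}K(\cdot/h)$. Let $g$ be the limit of $g_{\hat\theta}$ and put $r=f/g$. Their main result, the Proposition of their Section 3, is that
$$\text{bias}\doteq\tfrac12\sigma_K^2h^2g(x)r''(x),\qquad \text{variance}\doteq\frac{f(x)}{nh}\int K^2-\frac{f(x)^2}n.\tag{1.2}$$
With the best $h$ and $K$, the resulting approximation to the mean integrated squared error (mise) is
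$$0.436\,R_{\rm new}^{1/5}\,n^{-4/5},\qquad R_{\rm new}=\int(gr'')^2\,dx.\tag{1.3}$$
This approximation concerns one fixed $f$ and requires a bandwidth depending on $R_{\rm new}$. It says nothing about the passage to the parametric model, or about what other estimators could achieve. It can also fail: Section 4C shows that the actual mise of (1.1) may diverge for logistic data.

The aim here is to replace (1.3) by a result with the best possible constant. We construct one estimator $\hat f$ with the three properties below. It has no bandwidth, and depends instead on a number $T=T_n$ that may grow as slowly as one likes.

* For every bounded $f$ and every $n$, ${\rm mise}(\hat f)\le{\rm mise}(g_{\hat\theta})+Ce^{-cT}/n$.
* Uniformly over neighbourhoods $R_{\rm new}\le L$, the mise is at most $(0.399\ldots+o(1))L^{1/5}n^{-4/5}$, provided $L=L_n$ is bounded and $nL/T^5\to\infty$.
* At each fixed $f$ with finite $R_{\rm new}$, the mise is $o(n^{-4/5})$.

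The first property assumes nothing about $\hat\theta$. The other two need a root-$n$ start and a stability condition, which is automatic for the normal family. Neither $f$ nor $g_\theta$ has to be differentiable.

Section 2 treats a fixed start and proves a finite-sample inequality. Section 3 contains the main result, for an estimated start and roughness of any order $m$. Section 4 shows that no estimator has a smaller constant, and that the first property forces the restriction on $L$. Some remarks follow in Section 5, and two proofs are placed in appendices.

Several relatives of (1.1) have expansions of the form (1.2) with other bias functions; see Hjort & Jones (1996) and Efron & Tibshirani (1996). Naito (2004) embeds (1.1) in a one-parameter class and finds its best member. Jones, Signorini & Hjort (1999) obtain bias of order $h^4$ under more smoothness, and Hengartner & Matzner-Løber (2009) remove the leading bias by using an oversmoothed start. These are results at a fixed smooth density. Gains of that kind, our third property included, need not be uniform (Brown, Low & Zhao, 1997). The main contribution here is therefore the first two properties holding together.

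Exact constants go back to Pinsker (1980) and Efromovich & Pinsker (1982). Rigollet (2006) and Efromovich (2008) attain them adaptively on the line, and Efromovich (2014) studies shrinking classes. That theory uses ordinary Sobolev norms, whereas the present norm is weighted by, and relative to, an unknown and possibly discontinuous start. Holzmann & Meister (2026) assume smoothness of a density ratio only, and obtain optimal rates in the two-sample problem. Aggregating a parametric and a nonparametric estimator (Rigollet & Tsybakov, 2007) leaves a remainder of order at least $1/n$, which is the size of the parametric risk itself.

The construction borrows two ideas. Penalised Stein shrinkage on weakly geometric blocks is due to Cavalier & Tsybakov (2001). Smoothing in the eigenbasis of a roughness penalty appears in Speckman (1985), and Botev, Grotowski & Kroese (2010) use an operator built from a pilot density.

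## 2. Correcting a fixed start

All densities live on an open interval $S$, bounded or not, and $\|\cdot\|$ is the norm of $L^2(S)$. The parameter set $\Theta$ is compact. We assume the following.

* **(C1)** The $g_\theta$ are uniformly bounded. On each compact subset of $S$ they are uniformly bounded away from zero.
* **(C2)** For each $\theta$ and almost every $y$, the map $(\theta',x)\mapsto g_{\theta'}(x)$ is continuous at $(\theta,y)$.
* **(C3)** There are $c_1,c_2\in(0,1]$ such that, for each $\theta$, every $y\in S$ lies in an interval of length $c_1$ in $S$ on which $g_\theta\ge c_2g_\theta(y)$.

For unimodal densities (C3) follows from (C1): fix a compact interval in $S$ and move from $y$ towards it. Condition (C3) is inherited by finite mixtures, as one sees from the largest term at $y$. It is also preserved under multiplication by a function lying between two positive constants.

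**2A. Frequencies adapted to the start.** Fix an integer $m\ge1$ and a member $g=g_\theta$. Define
$$Au=A_\theta u=g\,(u/g)^{(m)}$$
for those $u\in L^2$ with $u/g\in H^m_{\rm loc}(S)$ and $Au\in L^2$. Then $Ag=0$, and $\|Af\|^2=R_{\rm new}$ when $m=2$.

By (C1), convergence of $u$ and $Au$ in $L^2$ implies local $L^2$ convergence of $u/g$ and $(u/g)^{(m)}$. Hence $A$ is closed. Its domain contains the dense set $gC_c^\infty(S)$. The operator $\Omega=(A^*A)^{1/(2m)}$ is therefore self-adjoint and non-negative, with $\|\Omega^mu\|=\|Au\|$. Let $P_\omega$ be its spectral projection for $[0,\omega]$.

Pointwise values of $u$ are defined through the continuous version of $u/g$. On an interval of length $l$, Sobolev's inequality reads $\sup\rho^2\le C_ml^{-1}\int\{\rho^2+l^{2m}(\rho^{(m)})^2\}$. Apply it to $\rho=u/g$, on a piece of length $c_1/\omega$ of the interval in (C3) that contains $y$. This gives
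$$u(y)^2\le\tfrac12B\omega\{\|u\|^2+\omega^{-2m}\|Au\|^2\}\qquad(y\in S,\ \omega\ge1),\tag{2.1}$$
with $B$ depending only on $m,c_1,c_2$. So the range of $P_\omega$, and each closed subspace of it, has a reproducing kernel, and
$$P_\omega(y,y)=\|P_\omega(\cdot,y)\|^2\le B\omega\qquad(\omega\ge1).\tag{2.2}$$

A *filter* is a non-increasing $\ell:[0,\infty)\to[0,1]$ that vanishes on $[1,\infty)$ and has Lipschitz constant at most $2m$. For $h\le1$ the analogue of (1.1) is $n^{-1}\sum_i\ell(h\Omega)P_{1/h}(\cdot,X_i)$. Its mean is $\ell(h\Omega)f$. Its integrated variance is at most $V(h)/n$, where
$$V(h)=\int f(y)\int\ell(h\omega)^2\,d_\omega P_\omega(y,y)\,dy\le B/h.\tag{2.3}$$
For $\ell(s)=(1-s^m)_+$ the spectral theorem gives a bias bound with no remainder:
$$\|v-\ell(h\Omega)v\|^2\le h^{2m}\|Av\|^2.\tag{2.4}$$
The next lemma, proved in Appendix I, says that $V(h)$ is asymptotically the same as for the ordinary kernel with Fourier transform $\ell(|\cdot|)$. It plays the part of the variance formula in (1.2).

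**Lemma.** *Let $\mathcal D$ be a uniformly bounded and tight set of densities, and $\ell$ a filter. As $h\to0$, $hV(h)\to\pi^{-1}\int_0^1\ell^2$, uniformly over $\theta\in\Theta$ and $f\in\mathcal D$.*

**2B. The estimator.** Let $1\le T\le2n^{1/3}$ and $\omega_k=Te^{\sqrt k}$ for $k\ge1$. Let $k_n$ be the first $k$ with $\omega_k\ge n$. Put $\Pi_1=P_{\omega_1}$ and $\Pi_k=P_{\omega_k}-P_{\omega_{k-1}}$ for $k\ge2$, and define
$$Z_k=\frac1n\sum_{i=1}^n\Pi_k(\cdot,X_i),\qquad \hat V_k=\frac1n\sum_{i=1}^n\Pi_k(X_i,X_i),\qquad \tau_k=\frac1n\Bigl(\hat V_k+\frac{\omega_k}k\Bigr).$$
An initial guess $a\in L^2$ is corrected to
$$\Phi(a)=a+\sum_{k=1}^{k_n}\Bigl(1-\frac{\tau_k}{\|Z_k-\Pi_ka\|^2}\Bigr)_+(Z_k-\Pi_ka).\tag{2.5}$$
In particular $\Phi(g)=g\hat r$, with a correction factor $\hat r\in H^m_{\rm loc}$. Allowing $a\ne g$ is what will let us handle an estimated start.

**Proposition 1.** *Let $f\le M$. The following hold with positive constants $c,C$ depending only on $m,B,M$.*

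*(a) There is a random variable $\Delta$ with ${\rm E}\Delta\le Ce^{-cT}/n$ such that*
$$\|\Phi(a)-f\|^2\le\|a-f\|^2+\Delta\quad\text{for all }a\in L^2\text{ simultaneously}.$$

*(b) For every sample and all $a,a'$, $\|\Phi(a)-\Phi(a')\|\le\|a-a'\|$.*

*(c) For every non-random $v\in L^2$, every filter $\ell$ and every $h\in[1/n,1/T]$,*
$${\rm E}\|\Phi(f-v)-f\|^2\le\|v-\ell(h\Omega)v\|^2+\frac{V(h)}n+\frac C{nh\log\{e/(hT)\}}.$$

**Proof:** Write $\xi_k=Z_k-\Pi_kf$, $q_k=\|\xi_k\|^2$ and $V_k={\rm E}\hat V_k$. The reproducing property and (2.2) give
$${\rm E}\xi_k=0,\qquad n{\rm E}q_k=V_k-\|\Pi_kf\|^2,\qquad \sum_{j\le k}V_j\le B\omega_k.$$
Also $n{\rm E}\langle\xi_k,w\rangle^2\le\int(\Pi_kw)^2f\le M$ for every unit vector $w$.

*One block.* Let $a=f-v$, and put
$$Y=Z_k-\Pi_ka=\Pi_kv+\xi_k,\qquad s=\|\Pi_kv\|^2,\qquad \lambda=(1-\tau/\|Y\|^2)_+,$$
omitting the index $k$ where convenient. The error of $\Phi(a)$ in this block is $\lambda Y-\Pi_kv$. Since $2\langle Y,\Pi_kv\rangle=\|Y\|^2+s-q$ and $\lambda^2\|Y\|^2=\lambda(\|Y\|^2-\tau)$, we have the identity
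$$\|\lambda Y-\Pi_kv\|^2=(1-\lambda)s+\lambda(q-\tau).\tag{2.6}$$
Beyond the last block $\Phi(a)$ agrees with $a$. So the inequality in (a) holds with $\Delta=\sum_k(q_k-\tau_k)_+$, which does not involve $a$.

*The size of $\Delta$.* We use the inequality of Bousquet (2002). Let $U_i$ be i.i.d. centred vectors in a separable Hilbert space, with $\|U_i\|\le b$ and ${\rm E}\langle U_i,w\rangle^2\le M$ for unit $w$. Then $\zeta=\|\sum_{i\le n}U_i\|$ satisfies
$$\Pr(\zeta\ge{\rm E}\zeta+x)\le\exp\{-x^2/(2nM+4b\,{\rm E}\zeta+2bx/3)\}.$$
Take $U_i=\Pi_k(\cdot,X_i)-\Pi_kf$, so that $b=2(B\omega_k)^{1/2}$ and ${\rm E}\zeta\le(nV_k)^{1/2}$. Take $x=c_0(n\omega_k)^{1/2}/k$, where $2B^{1/2}c_0+c_0^2=\frac12$. It follows that $nq_k\le V_k+\omega_k/(2k)$ outside an event of probability at most $\exp\{-ck^{-2}\min(\omega_k,\sqrt n)\}$.

By Hoeffding's inequality, $\hat V_k\ge V_k-\omega_k/(2k)$ outside an event of probability at most $\exp\{-n/(2B^2k^2)\}$. Off these two events $q_k\le\tau_k$. Since ${\rm E}q_k^2\le3b^4/n^2$, the Cauchy–Schwarz inequality gives
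$$e_k:={\rm E}(q_k-\tau_k)_+\le C\frac{\omega_k}n\bigl\{\exp(-c\omega_k/k^2)+\exp(-c\sqrt n/k^2)\bigr\}.$$
As $\omega_k/k^2\ge cTk$, the first terms sum to at most $Ce^{-cT}/n$. As $k_n\le1+\log^2n$ and $\omega_{k_n}\le2en$, the second terms sum to at most $C\exp(-cn^{1/3})/n$. This proves (a).

*Proof of (b).* We have $\Pi_k\Phi(a)=Z_k-\Psi(Z_k-\Pi_ka)$, where $\Psi(Y)=Y\min(1,\tau/\|Y\|^2)$. On the ball $\|Y\|^2\le\tau$ the map $\Psi$ is the identity. On the closed exterior,
$$\|\Psi(Y)-\Psi(Y')\|=\frac{\tau\|Y-Y'\|}{\|Y\|\,\|Y'\|}\le\|Y-Y'\|.$$
For one point inside and one outside, split the joining segment at the sphere. Thus $\Psi$ has Lipschitz constant one, and (b) follows by orthogonality of the blocks.

*Proof of (c).* Put $\kappa=|\langle\Pi_kv,\xi_k\rangle|/\sqrt s$, or zero if $s=0$. Put $\mu=\max(\tau,\|Y\|^2)$, so that $1-\lambda=\tau/\mu$. From $\mu\ge s+q-2\kappa\sqrt s$ we get first $\sqrt s\le\sqrt\mu+2\kappa$, and then
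$$s+\tau\le\mu+(\tau-q)_++2\kappa\sqrt\mu+4\kappa^2.$$
Multiply by $s\tau/\{(s+\tau)\mu\}$ and use $\tau\le\mu$:
$$(1-\lambda)s\le\frac{s\tau}{s+\tau}+(\tau-q)_++2\kappa\sqrt\tau+4\kappa^2.$$
Here $s\tau/(s+\tau)\le(1-l)^2s+l^2\tau$ for every $l\in[0,1]$. Since $v$ is non-random, ${\rm E}\kappa^2\le M/n$. Further,
$${\rm E}\tau\le(B+1)\omega_k/n,\qquad {\rm E}(\tau-q)_+={\rm E}(\tau-q)+e_k\le(\omega_k/k+M)/n+e_k.$$
As $1\le\sqrt{\omega_k}\le C\omega_k/k$, identity (2.6) shows that the risk in block $k$ is at most
$$(1-l_k)^2s_k+l_k^2V_k/n+C\omega_k/(kn)+2e_k\tag{2.7}$$
for any non-random $l_k\in[0,1]$. By (2.6) it is also at most $s_k+e_k$.

Let $k_0$ be the first $k\ge1$ with $\omega_k\ge1/h$. Then
$$k_0\le k_n,\qquad\omega_{k_0}\le e/h,\qquad\sqrt{k_0}\ge\tfrac12\log\{e/(hT)\}.$$
For $k\le k_0$ use (2.7) with $l_k=\ell(h\omega_{k-1})$, where $\omega_0=0$. For $k>k_0$ use $s_k+e_k$. Since $\ell$ is non-increasing, the terms involving $s_k$, together with the error beyond the last block, total at most $\|v-\ell(h\Omega)v\|^2$.

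Block $k$ has width at most $\omega_k/\sqrt k$, and this bound increases with $k$. So $l_k^2-\ell(h\omega)^2\le C/\sqrt{k_0}$ for $\omega$ in block $k\le k_0$, and
$$\sum_{k\le k_0}l_k^2V_k\le V(h)+C\omega_{k_0}/\sqrt{k_0}.$$
Comparison with an integral gives $\sum_{k\le k_0}\omega_k/k\le C\omega_{k_0}/\sqrt{k_0}$. Finally $\sum e_k\le C/n$, which the last term in (c) absorbs because $h\log\{e/(hT)\}\le1$. ∎

## 3. Correcting an estimated start

Let $n\ge2$ and $1\le T\le n^{1/3}$. Put $n_1=\lceil n/(2\sqrt T)\rceil$ and $n_2=n-n_1\ge n/4$. Compute a pilot estimate $\tilde\theta\in\Theta$ from the first $n_1$ observations. To avoid questions of measurability, round it to a countable dense subset of $\Theta$, moving $g_{\tilde\theta}$ by at most $n^{-1/2}$ in norm.

Build the map $\Phi$ of (2.5) from the start $g_{\tilde\theta}$ and the other $n_2$ observations. The proposed estimator is
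$$\hat f=\Phi(g_{\hat\theta}),\tag{3.1}$$
where $\hat\theta$ uses all the data. The pilot only decides what counts as a smooth correction, so the parametric fit loses no observations.

Two conditions link $f$ to the value $\theta$ that the estimators aim at. The first replaces the influence function expansion of Hjort & Glad by its order of magnitude:
$${\rm E}\|g_{\hat\theta}-g_\theta\|^2\le M/n,\qquad{\rm E}\|g_{\tilde\theta}-g_\theta\|^2\le M/n_1.\tag{3.2}$$
The second says that a small change of start does not destroy the smoothness of $u=f-g_\theta$. Call $f$ *$\Gamma$-stable at $\theta$* if $f$ is in the domain of $A_\theta$ and, for each $\theta'\in\Theta$, some $v_{\theta'}$ in the domain of $A_{\theta'}$ satisfies
$$\|v_{\theta'}-u\|+\|A_{\theta'}v_{\theta'}-A_\theta f\|\le\Gamma\|g_{\theta'}-g_\theta\|.\tag{3.3}$$
Examples 1 and 2 below verify this condition.

Fix a tight set $\mathcal D$ of densities bounded by $M$, and write
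$$N=(nL)^{1/(2m+1)},\qquad\gamma_m=(2m+1)^{1/(2m+1)}\Bigl\{\frac m{\pi(m+1)}\Bigr\}^{2m/(2m+1)}.$$
This is Pinsker's constant, with $\gamma_2=0.399\ldots$. The neighbourhood $\mathcal F_n(L)$ consists of the $f\in\mathcal D$ for which there is a $\theta\in\Theta$ such that (3.2) holds, $f$ is $N^{1/4}$-stable at $\theta$, and $\|A_\theta f\|^2\le L$. The estimator does not use $L$, $M$, $\Gamma$ or $\mathcal D$.

**Proposition 2 (main result).** *Under (C1)–(C3) the estimator (3.1) has the following properties.*

*(i) For every $f\le M$, every $n\ge2$, and any estimators $\hat\theta$ and $\tilde\theta$,*
$${\rm E}\|\hat f-f\|^2\le{\rm E}\|g_{\hat\theta}-f\|^2+Ce^{-cT}/n,$$
*where $c,C>0$ depend only on $m,B,M$.*

*(ii) If $T\to\infty$, $L=L_n$ is bounded and $N/T\to\infty$, then*
$$\sup_{f\in\mathcal F_n(L)}{\rm E}\|\hat f-f\|^2\le(\gamma_m+o(1))\,L^{1/(2m+1)}n^{-2m/(2m+1)}.$$

*(iii) Let $f$ be a fixed bounded density. Suppose that, for some $\theta$ and finite $M$ and $\Gamma$, it is $\Gamma$-stable and satisfies (3.2) for all large $n$. If $T=o(n^{1/(2m+1)})$, then*
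$${\rm E}\|\hat f-f\|^2=o(n^{-2m/(2m+1)}).$$

**Proof:** Given the pilot sample, Proposition 1 applies with $n_2$ in place of $n$. Its part (a) holds for all $a$ at once, and hence for $a=g_{\hat\theta}$. This gives (i).

For the other parts let $v=v_{\tilde\theta}$, which is non-random given the pilot sample. Part (b) of Proposition 1 gives
$$\|\hat f-f\|\le\|\Phi(f-v)-f\|+\|g_{\hat\theta}-g_\theta\|+\|v-u\|.\tag{3.4}$$
By (3.2) and (3.3), the last two terms, and also $\|A_{\tilde\theta}v-A_\theta f\|$, have mean square at most
$$\rho_n=C(1+\Gamma^2)\sqrt T/n.$$

In case (ii), $\rho_n\le C\sqrt{NT}/n=o(N/n)$. Since $L=N^{2m+1}/n$, also $\rho_n=o(L)$, so ${\rm E}\|A_{\tilde\theta}v\|^2\le(1+o(1))L$. Apply Proposition 1(c) with $\ell(s)=(1-s^m)_+$ and
$$h=h^*=\Bigl\{\frac m{\pi(m+1)(2m+1)}\Bigr\}^{1/(2m+1)}\frac1N.\tag{3.5}$$
For large $n$ this $h$ lies in $[1/n_2,1/T]$. Moreover $hT\to0$ and $n_2/n\to1$. Now use (2.4) and the Lemma, which is uniform in $\tilde\theta$ and $f$. The first term on the right of (3.4) has mean square at most
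$$(1+o(1))\Bigl\{h^{2m}L+\frac{2m^2}{\pi(m+1)(2m+1)nh}\Bigr\}=\frac{(1+o(1))\,m}{\pi(m+1)nh^*}=(\gamma_m+o(1))\frac Nn.$$
Minkowski's inequality completes the proof of (ii).

In case (iii), $\rho_n=o(n^{-2m/(2m+1)})$. Take $\ell(s)=\min\{1,(2-2s)_+\}$ and $h=Dn^{-1/(2m+1)}$, with $D$ fixed. Put $z=v-P_{1/(2h)}v$, using the projection that belongs to $\tilde\theta$. Then
$$\|v-\ell(h\Omega)v\|\le\|z\|\le(2h)^m\|A_{\tilde\theta}z\|.\tag{3.6}$$
We claim that ${\rm E}\|A_{\tilde\theta}z\|^2\to0$. By (3.3), $\|A_{\tilde\theta}z\|\le\|A_{\tilde\theta}v\|$ is bounded. It therefore suffices to prove convergence along every non-random sequence $\theta_n$ with $\|g_{\theta_n}-g_\theta\|\to0$.

Along such a sequence $\|z\|\to0$, by (3.6). On each compact subinterval of $S$, condition (C1) shows that $z/g_{\theta_n}\to0$ in $L^2$ while its $m$th derivative stays bounded in $L^2$. That derivative thus tends weakly to zero there. Testing against bounded, compactly supported functions, and using $g_{\theta_n}\to g_\theta$ in $L^2$, we find that $A_{\theta_n}z\to0$ weakly in $L^2(S)$. By (3.3), $A_{\theta_n}v\to A_\theta f$ in norm. Hence
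$$\|A_{\theta_n}z\|^2=\langle A_{\theta_n}v,A_{\theta_n}z\rangle\to0,$$
as claimed.

Proposition 1(c), with (2.3), (3.4) and (3.6), now gives
$$\limsup n^{2m/(2m+1)}{\rm E}\|\hat f-f\|^2\le C/D,$$
where $C$ does not depend on $D$. Let $D\to\infty$. ∎

**Example 1: Normal start.** Let $\theta=(\mu,\sigma)$ range over a compact rectangle with $\sigma>0$. Put $z=(x-\mu)/\sigma$ and $a_\pm=(z\mp d/dz)/\sqrt2$. Then
$$A_\theta=\{d/dx+(x-\mu)/\sigma^2\}^m=(\sqrt2\,a_-/\sigma)^m.$$
Let $\eta_j$ be the orthonormal Hermite functions, proportional to $\phi(z)H_j(\sqrt2z)$. They satisfy $a_-\eta_j=\sqrt j\,\eta_{j-1}$ and $a_+\eta_j=\sqrt{j+1}\,\eta_{j+1}$. So $\Omega$ has eigenfunctions $\eta_j$, with eigenvalues
$$(\sqrt2/\sigma)\{j(j-1)\cdots(j-m+1)\}^{1/(2m)}.$$
The estimator is then explicit. It shrinks blocks of empirical coefficients, in the robust Hermite expansion of Hjort & Glad's Section 4C, towards those of the fitted normal.

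Here every $f$ of finite roughness is stable, with $v_{\theta'}=u$. Indeed $A_{\theta'}-A_\theta$ is a sum of products of at most $m$ factors $a_\pm$, with coefficients of size $O(|\theta'-\theta|)$. Applied to $u$, each product has norm at most
$$C\Bigl\{\sum_j(1+j)^m\langle u,\eta_j\rangle^2\Bigr\}^{1/2}\le C(\|u\|+\|A_\theta u\|).$$
Also $|\theta'-\theta|\le C\|g_{\theta'}-g_\theta\|$ on the rectangle, because $\theta\mapsto g_\theta$ is smooth and injective with linearly independent partial derivatives. Thus (3.3) holds with $\Gamma=C(\|u\|+\|A_\theta f\|)$. In part (ii) this is bounded, so the stability requirement in $\mathcal F_n(L)$ excludes nothing for large $n$.

**Example 2: Other starts, smooth or not.** Conditions (C1)–(C3) hold, on compact parameter sets, for the log-normal, the gamma with shape at least one, normal mixtures and the Laplace. They still hold if such a family is multiplied by a fixed, almost everywhere continuous function lying between two positive constants, and renormalised. That function may have jumps or be nowhere differentiable.

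For any family and $f=g_\theta r$, the choice $v_{\theta'}=g_{\theta'}(r-1)$ gives (3.3) with
$$\Gamma=\sup|r-1|+\sup|r^{(m)}|.\tag{3.7}$$
No score function is involved.

## 4. Comparison with other estimators

**4A. The constant cannot be lowered.** Fix a member $g$ of the family, and any functions $\psi_1,\ldots,\psi_p$ with $\int\psi_j^2g<\infty$. Let $\mathcal G_n(L)$ be the set of densities $f=gr$ with
$$|r-1|\le\tfrac12,\qquad|r^{(m)}|\le\tfrac12N^{1/4},\qquad\|gr^{(m)}\|^2\le L,\qquad\int\psi_j(f-g)=0\quad(j\le p).$$

**Proposition 3.** *If $L=L_n$ is bounded and $nL\to\infty$, then every sequence of estimators $\bar f$ has*
$$\sup_{f\in\mathcal G_n(L)}{\rm E}\|\bar f-f\|^2\ge(\gamma_m+o(1))\,L^{1/(2m+1)}n^{-2m/(2m+1)}.$$

The proof is in Appendix II. The linear constraints ensure that the parametric fit aims at $g$.

Suppose the estimators are of moment type, in the sense that
$$\|g_{\hat\theta}-g\|\le C\Bigl|n^{-1}\sum_i\psi(X_i)-\int\psi g\Bigr|,$$
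and likewise for the pilot before rounding. Then (3.2) holds on $\mathcal G_n(L)$ for large enough $M$. If $\mathcal D$ contains the densities below $\frac32g$, then (3.7) gives $\mathcal G_n(L)\subset\mathcal F_n(L)$ for $N\ge1$. The bound in Proposition 2(ii) is then the exact asymptotic minimax risk, and knowing both $\theta$ and $L$ would not reduce it.

**4B. The price of efficiency.** A large $T$ improves part (i) of Proposition 2 but narrows the range of $L$ in part (ii). No method escapes this conflict, even for a one-point family. For a fixed Hölder class in white noise, and at the level of rates, the phenomenon was found by Cai & Low (2005).

**Proposition 4.** *Let $L$ be bounded, $nL\to\infty$ and $t=t_n\to\infty$. Consider estimators with*
$${\rm E}_g\|\bar f-g\|^2\le e^{-t}/n\quad\text{for all large }n.\tag{4.1}$$
*If $t/N\to0$, one of them has maximal risk $(\gamma_m+o(1))N/n$ over $\mathcal G_n(L)$. If $t/N\to\infty$, the maximal risk of each of them, divided by $N/n$, tends to infinity.*

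**Proof:** For the first claim apply Propositions 2 and 3 to the family $\{g\}$, with $T$ a large multiple of $t$. This $T$ is allowed, since $N=O(n^{1/3})$.

For the second, choose a non-zero $\chi\in C_c^\infty(S)$ with $\int g\chi=0$ and $\int g\psi_j\chi=0$ for all $j$. Let $f=g(1+\delta\chi)$, where $\delta^2=c\min(t/n,L)$. For small enough $c$ we have $f\in\mathcal G_n(L)$, and the likelihood ratio of the sample has second moment $(1+\delta^2\int g\chi^2)^n\le e^{t/2}$ under $g$. The Cauchy–Schwarz inequality and (4.1) give ${\rm E}_f\|\bar f-g\|\le n^{-1/2}e^{-t/4}$. Hence
$$\{n{\rm E}_f\|\bar f-f\|^2\}^{1/2}\ge\|g\chi\|\{c\min(t,N^{2m+1})\}^{1/2}-1,$$
which is of larger order than $\sqrt N$. ∎

In particular, no estimator has risk $o(1/n)$ at $g$ and is also rate optimal for every bounded sequence $L$ with $nL\to\infty$. Some slowly growing $T$ is unavoidable.

**4C. The normal start.** Take $m=2$ and the family of Example 1. Estimate $\theta$ by the sample mean and standard deviation, moved to the nearest point of the rectangle $\Theta$. Let $\mathcal N(L)$ be the set of densities with
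$$f\le M,\qquad\int x^4f\le M,\qquad(\mu_f,\sigma_f)\in\Theta,\qquad R_{\rm new}(f)\le L,$$
where the roughness is relative to the normal with the same mean and variance. Let $M$ be so large that $\frac32g_\theta$ obeys the first two bounds for some $\theta\in\Theta$.

**Corollary.** *Let $T\to\infty$ with $T=o(n^{1/5})$. If $L$ is bounded and $nL/T^5\to\infty$, then*
$$\sup_{\mathcal N(L)}{\rm mise}(\hat f)\sim\inf_{\bar f}\sup_{\mathcal N(L)}{\rm mise}(\bar f)\sim\gamma_2L^{1/5}n^{-4/5}.$$
*At each fixed density in any $\mathcal N(L)$ the mise is $o(n^{-4/5})$. At a normal density with parameter interior to $\Theta$,*
$$\limsup n\,{\rm mise}(\hat f)\le\tfrac78(2\sqrt\pi\sigma)^{-1}.$$

**Proof:** The fourth moment bound gives tightness and (3.2), with a larger constant. Example 1 gives stability. The first two claims follow from Propositions 2 and 3, with $\psi=(x,x^2)$.

At a normal density, $n|\hat\theta-\theta|^2$ is uniformly integrable, so the delta method gives
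$$n{\rm E}\|g_{\hat\theta}-g_\theta\|^2\to\sigma^2\|\partial_\mu g_\theta\|^2+\tfrac12\sigma^2\|\partial_\sigma g_\theta\|^2=\frac7{16\sqrt\pi\sigma}.$$
Now use Proposition 2(i). ∎

For comparison, Hjort & Glad's Section 8D finds the value $(2\sqrt\pi\sigma)^{-1}$ for (1.1) under normality, with the Gaussian kernel, the true parameters and the best bandwidth. Estimator (3.1) removes this excess factor of $8/7$, with estimated parameters.

Tails give a larger difference. Let $f$ be the standard logistic density, to which the Corollary applies for suitable $\Theta$ and $M$. Use (1.1) with the Gaussian kernel, the maximum likelihood normal start and $h\asymp n^{-1/5}$. Consider the event that $X_1\in[\sqrt n,2\sqrt n]$ while the other observations have mean in $[-1,1]$ and mean square at most 4. For large $n$ it has probability at least $ce^{-\sqrt n}$, and on it $|\hat\mu|\le2$ and $\frac12\le\hat\sigma^2\le8$.

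On this event the first term of (1.1) is a normal density of variance below $h^2$, multiplied by
$$\frac1n\Bigl(1+\frac{h^2}{\hat\sigma^2}\Bigr)^{-1/2}\exp\Bigl\{\frac{h^2(X_1-\hat\mu)^2}{2\hat\sigma^2(\hat\sigma^2+h^2)}\Bigr\}\ge\frac cn\exp(cn^{3/5}).$$
The other terms are positive, and $n^{3/5}$ dominates $\sqrt n$. So the mise of (1.1) tends to infinity, while that of (3.1) is $o(n^{-4/5})$. Hjort & Glad anticipated trouble from isolated observations and suggested a floor on the start in their Remark 1. The example concerns the estimator without that floor.

## 5. Further remarks

**5A. Positivity and total mass.** The non-negative functions with integral at most one form a closed convex subset of $L^2$ containing $f$. Projecting $\hat f$ onto it cannot increase the loss; compare Glad, Hjort & Ushakov (2003). If $S$ is unbounded, any missing mass can be spread out at arbitrarily small cost in norm. If $S$ is bounded, one can project directly onto the densities. So the upper bounds also hold for an estimator that is a density.

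**5B. Other initial estimators.** The proof of Proposition 2(i) uses nothing about $g_{\hat\theta}$. Any square integrable estimator computed from the same data may take its place, including (1.1) and its relatives. Applying $\Phi$ raises its mise by at most $Ce^{-cT}/n$.

**5C. Scope.** The results concern integrated squared error in one dimension, which is the criterion by which Hjort & Glad assess (1.2). No pointwise expansion is claimed for the non-linear estimator (3.1). The remainder in Proposition 1(c) is small only by a logarithmic factor, so the gain in the constant is an asymptotic statement.

## Appendix I: The variance constant

We prove the Lemma by a version of Carleman's resolvent method for spectral asymptotics. By compactness it suffices to consider sequences $\theta_n\to\theta$, $h_n\to0$ and $f_n\in\mathcal D$. Write $g_n=g_{\theta_n}$ and $h=h_n$, and let $A$, $\Omega$ and $P_\omega$ belong to $g_n$.

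Fix a point $y$ as in (C2), and define a measure by $\nu_n[0,s]=hP_{s/h}(y,y)$. By (2.2),
$$\nu_n[0,s]\le B\max(s,h).\tag{A.1}$$
For $z>0$ put $G=(z+h^{2m}\Omega^{2m})^{1/2}$. On the range of $P_\omega$ we have $u(y)=\langle Gu,G^{-1}P_\omega(\cdot,y)\rangle$. These ranges are together dense in the domain of $A$ for the norm $\|Gu\|$, and evaluation at $y$ is continuous in that norm by (2.1). Letting $\omega\to\infty$ therefore gives
$$\int\frac{d\nu_n(s)}{z+s^{2m}}=h\sup_u\frac{u(y)^2}{z\|u\|^2+h^{2m}\|Au\|^2}=\frac1{\mathcal E_n(z)}.$$
Substituting $u(x)=g_n(x)\rho((x-y)/h)$ shows that
$$\mathcal E_n(z)=\inf_{\rho(0)=1}\int_{(S-y)/h}w_n\{z\rho^2+(\rho^{(m)})^2\}\,ds,\qquad w_n(s)=\frac{g_n(y+hs)^2}{g_n(y)^2}.$$
By (C1) and (C2), $w_n\to1$ uniformly on compact sets.

Let $\mathcal E(z)$ be the same infimum on the whole line with weight one. Fourier transformation gives
$$\frac1{\mathcal E(z)}=\frac1\pi\int_0^\infty\frac{ds}{z+s^{2m}}.$$
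Test functions of compact support show that $\limsup\mathcal E_n(z)\le\mathcal E(z)$. Conversely, near-minimisers $\rho_n$ are bounded in $H^m$ on every compact interval. Any subsequence has a further subsequence converging weakly in these spaces, and locally uniformly, to some $\rho$ with $\rho(0)=1$. Weak lower semicontinuity gives $\liminf\mathcal E_n(z)\ge\mathcal E(z)$.

By (A.1), every subsequence of $\nu_n$ has a vaguely convergent subsequence, and the integrals of $(z+s^{2m})^{-1}$ converge along it. Uniqueness of the Stieltjes transform identifies the limit as $ds/\pi$.

Thus $\int\ell^2d\nu_n\to\pi^{-1}\int\ell^2$ for almost every $y$, and these quantities are bounded by $B$. Their integral against $f_n(y)\,dy$ is $hV(h)$. Tightness reduces this integral to a bounded interval, where dominated convergence applies since the $f_n$ are uniformly bounded. ∎

## Appendix II: The lower bound

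We prove Proposition 3, following the route to Pinsker's bound taken by Belitser & Levit (1995). The tool is the van Trees inequality (Gill & Levit, 1995). In a smooth finite-dimensional model, with a smooth compactly supported prior for $\vartheta$, the Bayes quadratic risk for a linear function $b'\vartheta$ is at least $b'(n\bar I+J)^{-1}b$. Here $\bar I$ is the prior mean of the Fisher information matrix and $J$ is the information matrix of the prior.

Fix a small $\varepsilon>0$. Constants below may depend on it.

*The perturbations.* There is a $w\in C_c^\infty(S)$ with
$$gw^2\le1,\qquad\beta:=\int g^2w^2\in[1-\varepsilon,1].$$
To see this, let $g^*$ be the upper semicontinuous envelope of $g$, which equals $g$ almost everywhere by (C2). Then $(g^*)^{-1/2}$ is lower semicontinuous, and hence a pointwise limit from below of non-negative test functions.

Let $[-\Lambda,\Lambda]$ contain the support of $w$. Put $W=(1-\varepsilon)^{1/(2m+1)}/h^*$, with $h^*$ from (3.5), so that $W\asymp N\to\infty$. Let $\epsilon_i$ run through the functions $\Lambda^{-1/2}\cos\nu x$ and $\Lambda^{-1/2}\sin\nu x$ whose frequency $\nu=\nu_i$ is an integer multiple of $\pi/\Lambda$ in $[\varepsilon W,W)$. There are $O(N)$ of them, and they are orthonormal on $[-\Lambda,\Lambda]$. Pairing sines with cosines shows that, for continuous $F$,
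$$\sum_iF(\nu_i/W)\epsilon_i(x)^2=\frac W\pi\Bigl\{\int_\varepsilon^1F+o(1)\Bigr\},\tag{A.2}$$
where the left side does not depend on $x$.

Put $\psi_0=1$. The map $\chi\mapsto(\int g\psi_j\chi)_{j=0}^p$ on $C_c^\infty(S)$ has a linear right inverse on its finite-dimensional range. Let $\chi_i$ be the image of $(\int g\psi_jw\epsilon_i)_j$ under this inverse, and put $\varphi_i=w\epsilon_i-\chi_i$. Then $\int g\psi_j\varphi_i=0$ for all $j$. Since $g\psi_jw\in L^2$ and $\varepsilon W\to\infty$, Bessel's inequality gives
$$\sum_i\|\chi_i\|_{C^{m+1}}^2\to0.\tag{A.3}$$

*The prior.* Let $\zeta_i$ be independent, with a common smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\varepsilon$. Put
$$r=1+\sum_i\vartheta_i\varphi_i,\qquad\vartheta_i=\sigma_i\zeta_i,\qquad\sigma_i^2=n^{-1}\{(W/\nu_i)^m-1\},$$
and $f_\vartheta=gr$. As $N=O(n^{1/3})$, the bounds
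$$\sup|r-1|\le CN/\sqrt n\to0,\qquad\|f_\vartheta-g\|^2\le CN/n\tag{A.4}$$
hold on the whole support of the prior. So $f_\vartheta$ is a density for large $n$, and it satisfies the linear constraints.

*The Bayes risk.* By $gw^2\le1$, (A.3) and (A.4), the Fisher information satisfies
$$\alpha'I(\vartheta)\alpha=\int\frac gr\Bigl(\sum_i\alpha_i\varphi_i\Bigr)^2\le(1+o(1))|\alpha|^2.$$
Apply the van Trees inequality to $f_\vartheta(x)$ and integrate over $x$. Note that $(n+\sigma_i^{-2})^{-1}=n^{-1}\{1-(\nu_i/W)^m\}$. By (A.2) and (A.3), the Bayes risk is for large $n$ at least
$$\sum_i\frac{\|g\varphi_i\|^2}{(1+\varepsilon)(n+\sigma_i^{-2})}=\frac{\beta+o(1)}{1+\varepsilon}\,\frac W{\pi n}\int_\varepsilon^1(1-s^m)\,ds.\tag{A.5}$$

*The prior concentrates on $\mathcal G_n(L)$.* Uniformly in $i$ and $x$, $\varphi_i^{(m)}=w\epsilon_i^{(m)}+O(W^{m-1})$. So (A.2) gives
$${\rm E}\|gr^{(m)}\|^2=(\beta+o(1))\frac{W^{2m+1}}{\pi n}\int_\varepsilon^1(s^m-s^{2m})\,ds\le(1-\varepsilon+o(1))L.$$
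Moreover $\|gr^{(m)}\|^2=\zeta'Q\zeta$ for a non-negative definite matrix $Q$. By Leibniz's rule, orthogonality and (A.3), its largest eigenvalue is at most $CW^{2m}/n\le CL/N$. The variance of $\zeta'Q\zeta$ is thus at most $C\,{\rm tr}\,Q^2\le CL^2/N$. By Chebyshev's inequality, $\|gr^{(m)}\|^2\le L$ with probability tending to one.

Next, $\sum_i\sigma_i^2\varphi_i^{(m)}(x)^2\le CL\le C$. Hoeffding's inequality gives
$$\Pr\{|r^{(m)}(x)|>N^{1/5}\}\le2\exp(-cN^{2/5})$$
for each $x$. The function $r^{(m)}$ vanishes off a fixed compact set, and $|r^{(m+1)}|\le CN^{m+2}/\sqrt n\le CN^{3/2}$. A union bound over a grid of mesh $N^{-2}$ gives $\sup|r^{(m)}|\le\frac12N^{1/4}$ with probability tending to one. Hence $\Pr\{f_\vartheta\notin\mathcal G_n(L)\}\to0$.

*Conclusion.* Project any given estimator onto the ball around $g$ described in (A.4). At every $f_\vartheta$ this does not increase the loss, and it makes the loss at most $CN/n$. The event $f_\vartheta\notin\mathcal G_n(L)$ then contributes $o(N/n)$ to the Bayes risk. So the maximal risk over $\mathcal G_n(L)$ is at least (A.5) minus $o(N/n)$.

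Divide by $N/n$, let $n\to\infty$, and then let $\varepsilon\to0$. The limit is $m/\{\pi(m+1)h^*N\}=\gamma_m$. ∎
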